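# Steering evolutionary population games without monitoring: uniform transfers under payoff-observation errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive schemes for population games pay agents according to what they do, so the institution has to monitor them. Wang, Yin, Chen and Cao recently studied such schemes for agents who imitate by the Fermi rule and misread one another's payoffs by strategy-dependent factors. We ask what an institution can achieve in that setting without monitoring, when its only instrument is a tax or subsidy that is the same for everybody. Without errors this instrument has no effect. We assume that the institution knows the errors, the selection strength and a bound on the payoffs, and that it may use large transfers of either sign. For any number of strategies and almost every error matrix, we prove that any strategy present initially, even a strictly dominated one, can be made to take over the mean-field population by a periodic transfer with zero mean. This holds at every positive selection strength, and one protocol serves all games within the payoff bound. We characterize the exceptional error matrices exactly. If the game and the initial state are also known, almost every error matrix makes the dynamics controllable between any two interior states. Finally, for the worst game under weak selection, we determine the orders of the least transfer amplitude and of the least asymptotic cost.

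**Index Terms:** Evolutionary game theory, controllability, cooperative behavior, uniform transfers, payoff-observation errors.

## I. Introduction

Cooperation among self-interested agents is fragile, because those who bear its cost earn less than those who do not. Evolutionary game theory describes how this disadvantage spreads through a population by imitation, and the Prisoner's Dilemma game (PDG) is its standard example. A central control problem is to design an intervention that reverses the process.

The usual intervention is an institutional incentive. Cost-minimizing rewards and punishments have been derived in [2]–[4], and welfare-maximizing ones in [5]. Incentives have also been designed for decision networks [6] and through adaptive gains [7]. In all these schemes the payment to an agent depends on the strategies played. The institution must therefore observe behavior, and the accuracy and administrative cost of doing so have themselves become a subject of study [8]. Controllability results for replicator and related learning dynamics [9], [10] likewise use inputs that change payoff differences. Indeed, Raju and Krishnaprasad [9] identify the payoff changes common to all strategies as exactly those that have no effect on replicator dynamics.

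Wang, Yin, Chen and Cao [1] recently added payoff-observation errors to the PDG. In their model, cooperators see the payoff of a defector multiplied by $1-\alpha$, and defectors see that of a cooperator multiplied by $1-\beta$. They derived the optimal combined incentive under weak selection and showed that errors can make it cheaper. Because these errors are proportional to the payoff, the dynamics depend on payoff levels as well as on payoff differences. This raises a question that, to our knowledge, has not been asked: *if agents misread payoffs, does the institution still need to know who cooperates?*

For two strategies, a short calculation shows that a constant payment to everybody suffices when $\alpha\ne\beta$. With more strategies the answer is much less clear. There is only one scalar input, and a payment that helps the target against one rival can harm it against another.

Several earlier ideas are related. A cost per interaction changes selection on networks with unequal degrees [11], and dominated strategies can survive under suitably modified imitation [12]. In ecology, species with different nonlinear responses to one fluctuating factor can coexist [13], [14]. In ensemble control, one input steers many systems by exploiting differences in their parameters [15]. Our mechanism is of the same general kind as the last two.

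In this paper, we extend the model of [1] to any number of strategies and answer the question for the full Fermi rule. Our contributions are as follows.

- We show that each target strategy has a threshold for the product of selection strength and payoff bound. Below it, one periodic zero-mean transfer selects the target in every game within the bound. Above it, there is such a game in which no bounded protocol does, even with feedback.
- We determine exactly when this threshold is zero and when it is infinite. It is infinite for almost every error matrix, and a finite threshold never exceeds $\ln 25$.
- For almost every error matrix, we prove that uniform transfers connect any two interior states of any known Lipschitz game. They can also track any smooth interior path at reduced speed, with arbitrary accuracy.
- When the threshold is positive, we find the orders of the least amplitude and the least asymptotic cost in the worst game under weak selection. In a basic case we also find the exact constant for the amplitude.

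Section II formulates the problem, and Section III contains the theoretical analysis. Section IV gives numerical examples, and Section V concludes. Appendix A treats finite populations on networks.

**Notation:** We write $\sigma(z)=1/(1+e^{-z})$ and $\tau(z)=\sigma(z)-\frac12=\frac12\tanh\frac z2$. Thus $\tau$ is odd and $0<\tau'\le\frac14$. A *mixture* $\mu$ is a probability measure with finite support, and $\langle\mu,f\rangle$ is the mean of $f$ under $\mu$. A *weight vector* has non-negative entries with sum one. We set $\operatorname{sgn}0=0$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants.

## II. Problem formulation

### A. Population games with a uniform transfer

Consider a well-mixed population with strategies $1,\dots,m$, where $m\ge2$. Its state $x$ is the vector of strategy proportions, and $x$ is *interior* if all proportions are positive. Strategy $i$ earns $\Pi_i(x)$. For $M>0$, let $\mathcal G_M$ be the class of games with Lipschitz payoffs satisfying $|\Pi_i|\le M$.

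At time $t$ the institution adds the same amount $v(t)$ to every payoff. This *uniform transfer* is a subsidy if $v>0$ and a tax if $v<0$. A *protocol* is a bounded measurable function $v(t)$, with no prescribed value for the bound. In particular, the signal produced by any bounded feedback law is a protocol.

### B. Evolutionary dynamics with payoff-observation errors

An agent using $j$ who observes an agent using $i$ sees the payoff $(1-\alpha_{ij})(\Pi_i+v)$, where $\alpha_{ij}\in[-1,1]$. As in [1], the error applies to the whole payoff, including the institution's payment, and agents know their own payoffs. Under the Fermi rule [16] with selection strength $\omega>0$, the observer switches with probability

$$W_{j\to i}=\sigma\big(\omega[(1-\alpha_{ij})(\Pi_i+v)-(\Pi_j+v)]\big).\tag{1}$$

We study the corresponding mean-field equation

$$\dot x_i=x_i\sum_j x_j\phi_{ij},\qquad \phi_{ij}=W_{j\to i}-W_{i\to j},\qquad \phi_{ii}=0.\tag{2}$$

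The *fluxes* $\phi_{ij}$ satisfy $\phi_{ij}=-\phi_{ji}$ and $|\phi_{ij}|\le1$. In terms of the scaled transfer $s=\omega v$,

$$\phi_{ij}=\tau\big(\alpha_{ji}s+\omega[\Pi_i-(1-\alpha_{ji})\Pi_j]\big)+\tau\big(-\alpha_{ij}s+\omega[(1-\alpha_{ij})\Pi_i-\Pi_j]\big).\tag{3}$$

Hence $\phi_{ij}$ increases with $\Pi_i$ and decreases with $\Pi_j$. We call the errors *source-dependent* if $\alpha_{ij}=a_i$, so that they depend only on the strategy being observed.

**Remark 1.** The flux $\phi_{ij}$ has the sign of
$$(2-\alpha_{ij})(\Pi_i+v)-(2-\alpha_{ji})(\Pi_j+v).$$
The PDG of [1] has $\Pi_C=bx_C-c$, $\Pi_D=bx_C$, $\alpha_{DC}=\alpha$ and $\alpha_{CD}=\beta$. At interior states, cooperation therefore grows exactly when $(\alpha-\beta)(bx_C+v)>(2-\beta)c$. If all errors vanish, $v$ drops out of (1).

**Assumption 1.** Unless stated otherwise, the errors are constant, and the institution knows them together with $\omega$ and $M$.

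### C. Control problems

Fix a *target* $k$ and call the other strategies its *rivals*. A protocol *selects* $k$ if $x_k(t)\to1$. We ask when the target can be selected, which interior states can be reached, and how large and costly the transfers must be.

For a rival $j$, write $\alpha_j=\alpha_{jk}$ and $\beta_j=\alpha_{kj}$. For the PDG with $k=C$, these are the parameters $\alpha$ and $\beta$ of [1]. Put $\theta=\omega M$.

The *worst game* has $\Pi_k\equiv-M$ and $\Pi_j\equiv M$ for all rivals. In that game, $\phi_{kj}$ equals

$$h_j^\theta(s)=\tau\big(\alpha_js-(2-\alpha_j)\theta\big)+\tau\big(-\beta_js-(2-\beta_j)\theta\big).\tag{4}$$

By monotonicity, $\phi_{kj}\ge h_j^\theta(s)$ at every state of every game in $\mathcal G_M$. Moreover, $h_j^\theta(s)$ is strictly decreasing in $\theta$, and

$$0\le h_j^0(s)-h_j^\theta(s)\le\frac{4-\alpha_j-\beta_j}{4}\,\theta\le\frac32\theta.\tag{5}$$

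For a weight vector $\lambda$ on the rivals, we write $H_\lambda^\theta=\sum_j\lambda_jh_j^\theta$.

## III. Theoretical analysis

### A. Reduction to the fluxes of the target

We first reduce selection to a question about the functions (4). Lemma 1 is a standard theorem of the alternative [17]. Lemmas 2 and 3 give the dynamical meaning of its two cases.

**Lemma 1.** *For each rival $j$, let $f_j$ be a real function on a nonempty set $I$. Exactly one of the following holds.*

*(a) Some mixture $\mu$ on at most $m-1$ points of $I$ has $\langle\mu,f_j\rangle>0$ for all $j$.*

*(b) Some weight vector $\lambda$ has $\sum_j\lambda_jf_j\le0$ on $I$.*

**Proof.** The two cases are clearly incompatible. Consider the convex hull of the vectors $(f_j(s))_j\in\mathbb R^{m-1}$, $s\in I$. If it meets the open positive orthant, Carathéodory's theorem for cones gives (a) after normalization. Otherwise a separating hyperplane gives (b). ∎

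Given a mixture $\mu$ on $\mathbb R$ and $\rho\in(0,1]$, the *periodic protocol of $(\mu,\rho)$* has period $T=\rho/8$. In each period it holds the scaled transfer at $s$ for the time $T\mu(\{s\})$.

**Lemma 2.** *Let $|f_j|\le1$ and $\langle\mu,f_j\rangle\ge\rho>0$ for all rivals, and let $s(t)$ be the periodic protocol of $(\mu,\rho)$. Suppose that $\dot x_i=x_i\sum_jx_j\phi_{ij}(t)$, where the fluxes are skew-symmetric and bounded by one, and $\phi_{kj}(t)\ge f_j(s(t))$. If $x_k(0)>0$, then $z=(1-x_k)/x_k$ satisfies*

$$z(t)\le2z(0)e^{-\rho t/2}.\tag{6}$$

**Proof.** Put $z_j=x_j/x_k$, so that $z=\sum_{j\ne k}z_j$. Then
$$\dot z=-\sum_{j\ne k}z_j\phi_{kj}\le-\sum_{j\ne k}z_jf_j(s(t)).$$
Since $|\dot z_j|\le2z_j$, during a period starting at $t_0$ we have
$$|z_j(t)-z_j(t_0)|\le(e^{2T}-1)z_j(t_0)\le\tfrac\rho2z_j(t_0).$$
Integration over the period gives $z(t_0+T)\le(1-\rho T/2)z(t_0)$. Within a period we use $|\dot z|\le z$. As $e^{T+\rho T/2}<2$, inequality (6) follows. ∎

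For any game and any interior trajectory, (2) gives
$$\frac{d}{dt}\ln\frac{x_j}{x_k}=-x_k\phi_{kj}+\sum_{l\ne k}x_l(\phi_{jl}-\phi_{kl}).$$
Therefore

$$\Big|\frac{d}{dt}\ln\frac{x_j}{x_k}+\phi_{kj}\Big|\le3(1-x_k).\tag{7}$$

**Lemma 3.** *Along any interior trajectory of the worst game, $Y=\sum_j\lambda_j\ln(x_j/x_k)$ satisfies*

$$Y\le\ln\frac{1-x_k}{x_k},\qquad \dot Y\ge-H_\lambda^\theta(s)-3(1-x_k).\tag{8}$$

*If $H_\lambda^\theta<0$ on $[-r,r]$, no protocol with $|s(t)|\le r$ selects $k$ in this game from an interior state.*

**Proof.** The first inequality follows from $x_j\le1-x_k$, and the second from (7). Suppose that $x_k\to1$. The first inequality gives $Y\to-\infty$. But $H_\lambda^\theta$ has a negative maximum on $[-r,r]$, so the second makes $Y$ eventually increasing. This is a contradiction. ∎

### B. Selection of a prescribed strategy

We now determine which errors allow selection. By (4), rival $j$ enters through its two *signed errors* $\alpha_j$ and $-\beta_j$. Put $\chi_j=\operatorname{sgn}\alpha_j-\operatorname{sgn}\beta_j$.

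For a nonempty set $S$ of rivals, let $\kappa(S)$ be the least modulus of their signed errors. We call $S$ *blocking* if both of the following hold.

- **(B1)** The numbers $\chi_j$, $j\in S$, are all zero or include both a positive and a negative number.
- **(B2)** Both $\kappa(S)$ and $-\kappa(S)$ occur among the signed errors of $S$.

Condition (B2) is automatic when $\kappa(S)=0$.

Let $\theta_k^*$ be the supremum of those $\theta\ge0$ for which Lemma 1(a) holds for the functions $h_j^\theta$ on $\mathbb R$. If there is no such $\theta$, set $\theta_k^*=0$.

**Theorem 1.** *For every error matrix and every target $k$, the following statements hold.*

1. *If $\omega M<\theta_k^*$, there is a periodic protocol with zero mean and at most $m$ values that selects $k$ exponentially fast. The same protocol works in every game in $\mathcal G_M$ and from every state with $x_k>0$.*
2. *If $\omega M>\theta_k^*$, no protocol selects $k$ in the worst game from any interior state.*
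3. *We have $\theta_k^*>0$ if and only if some odd polynomial $P$ satisfies*
$$P(\alpha_j)>P(\beta_j)\quad\text{for every rival } j.\tag{9}$$
4. *If there is no blocking set, then $\theta_k^*=\infty$. Otherwise $\theta_k^*\le\ln25$.*

**Proof.** *Statement 1.* By monotonicity in $\theta$, some mixture $\mu$ on at most $m-1$ points has $\rho_0=\min_j\langle\mu,h_j^\theta\rangle>0$. Let $\bar s$ be its mean and put $\eta=\rho_0/4$. Give weight $1-\eta$ to $\mu$ and weight $\eta$ to the point $-(1-\eta)\bar s/\eta$. The new mixture has mean zero, and the mean of each $h_j^\theta$ is at least $(1-\eta)\rho_0-\eta\ge\rho_0/2$. Lemma 2 applies.

*Statement 2.* Take $\theta'\in(\theta_k^*,\theta)$. Lemma 1 gives $\lambda$ with $H_\lambda^{\theta'}\le0$. Hence $H_\lambda^\theta<0$ on $\mathbb R$, and Lemma 3 applies.

*Statement 3.* By (5), $\theta_k^*>0$ exactly when Lemma 1(a) holds for the functions $h_j^0(s)=\tau(\alpha_js)-\tau(\beta_js)$. In that case the odd function $a\mapsto\int\tau(as)\,d\mu(s)$ satisfies (9). Interpolating it at the points $\pm\alpha_j,\pm\beta_j$ and taking the odd part gives $P$.

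For the converse, write $\tau(z)=\sum_{q\text{ odd}}t_qz^q$ for $|z|<\pi$. Every $t_q$ is nonzero, being a nonzero multiple of a tangent number. For $|s|\le1$,

$$H_\lambda^0(s)=\sum_{q\text{ odd}}t_qN_q(\lambda)s^q,\qquad N_q(\lambda)=\sum_j\lambda_j(\alpha_j^q-\beta_j^q).\tag{10}$$

If Lemma 1(b) holds, the odd function $H_\lambda^0$ is non-positive and hence vanishes. Then all $N_q(\lambda)$ vanish. Thus $\sum_j\lambda_j[P(\alpha_j)-P(\beta_j)]=0$ for every odd $P$, which excludes (9).

*Statement 4.* Consider any finite sum $F(s)=\sum_\gamma w_\gamma\tau(\gamma s-d_\gamma)$, where slopes $\gamma$ may repeat. For $r\ge0$, the identity $\sigma(z)+\sigma(-z)=1$ gives

$$\begin{aligned}F(\pm r)={}&\pm\frac12\sum_\gamma w_\gamma\operatorname{sgn}\gamma-\sum_{\gamma=0}w_\gamma\tau(d_\gamma)\\&+\sum_{\pm\gamma<0}w_\gamma\sigma(-d_\gamma-|\gamma|r)-\sum_{\pm\gamma>0}w_\gamma\sigma(d_\gamma-|\gamma|r).\end{aligned}\tag{11}$$

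The function $H_\lambda^\theta$ has this form. Its slopes are the signed errors of the rivals in the support of $\lambda$. Its coefficients $w_\gamma$ are positive with sum two, and $d_\gamma\ge\theta$. The first sum in (11) equals $\sum_j\lambda_j\chi_j$.

Assume first that no blocking set exists. Suppose, for a contradiction, that $H_\lambda^\theta\le0$ for some $\lambda$ and $\theta$. Let $S$ be the support of $\lambda$ and put $\kappa=\kappa(S)$.

If $\kappa>0$, the limits of $H_\lambda^\theta$ at $\pm\infty$ are $\pm\frac12\sum_j\lambda_j\chi_j$, so this sum vanishes. Thus (B1) holds, and (B2) must fail. Suppose that $\kappa$ occurs and $-\kappa$ does not; the other case follows by reversing $s$. By (11),
$$\lim_{r\to\infty}e^{\kappa r}H_\lambda^\theta(-r)=\sum_{\gamma=\kappa}w_\gamma e^{-d_\gamma}>0,$$
a contradiction.

If $\kappa=0$, then (B2) holds, so (B1) fails. Suppose that $\chi_j\ge0$ on $S$; again the other case follows by reversing $s$. No rival has two zero errors, since it would be blocking by itself. A rival in $S$ with one zero error therefore has $\chi_j=1$. It contributes $\lambda_j[\frac12-\tau(d_\gamma)]>0$ to the limit of $H_\lambda^\theta$ at $+\infty$. All other contributions are non-negative, which is again a contradiction.

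Lemma 1(a) therefore holds for every $\theta$, and $\theta_k^*=\infty$.

Now assume that a blocking set exists. Keep one or two of its members that witness (B2). If these violate (B1), add a member whose $\chi_j$ has the missing sign. This gives a blocking set $S$ with at most three members.

There is a weight vector on $S$ with $\sum_j\lambda_j\chi_j=0$ and all entries at least $1/6$. If all $\chi_j$ vanish, take equal weights. Otherwise normalize one of the following vectors, according to the sign pattern up to relabeling and an overall sign:

- $(|\chi_2|,|\chi_1|)$ for $(+,-)$;
- $(1,|\chi_3|,|\chi_2|)$ for $(0,+,-)$;
- $(1,1,|\chi_1+\chi_2|/|\chi_3|)$ for $(+,+,-)$.

In each case the entries are at least one and their sum is at most six.

Let $e^\theta>25$ and $\kappa=\kappa(S)$. For $y\ge0$ we have $\sigma(\theta-y)\ge e^\theta\sigma(-\theta-y)$, because this is equivalent to $(e^\theta-1)(e^y-1)\ge0$. If $\kappa>0$, then (11) and (B2) give, for both signs,
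$$H_\lambda^\theta(\pm r)\le2\sigma(-\theta-\kappa r)-\tfrac16\sigma(\theta-\kappa r)<0.$$
If $\kappa=0$, they give
$$H_\lambda^\theta(\pm r)\le2\sigma(-\theta)-\tfrac16\tau(\theta)=\tfrac{13}{6}\sigma(-\theta)-\tfrac1{12}<0.$$
Thus Lemma 1(b) holds for every $\theta>\ln25$. ∎

Theorem 1 says that knowledge of the game and feedback on the state do not raise the worst-case threshold. It also exhibits a gap: if the target can be selected in the worst game for one value $\omega M>\ln25$, it can be selected for all values. We make no claim at the single value $\omega M=\theta_k^*$.

**Corollary 1.** *The following statements hold.*

1. *If the errors $\alpha_{ij}$, $i\ne j$, have distinct nonzero moduli, then $\theta_k^*=\infty$ for every $k$. This covers almost every error matrix.*
2. *For two strategies, $\theta_k^*=\infty$ if $\alpha\ne\beta$, and $\theta_k^*=0$ otherwise.*
3. *For source-dependent errors, $\theta_k^*=\infty$ if and only if $a_j\ne a_k$ for all rivals and, in the case $a_k=0$, all rivals' errors have the same sign.*

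**Proof.** In Statement 1, (B2) always fails. A single rival is blocking exactly when $\alpha_j=\beta_j$, and then (9) fails too. This proves Statement 2, and shows that $a_j\ne a_k$ is necessary in Statement 3.

Assume now that $a_j\ne a_k$ for all rivals. If $a_k>0$, then all $\chi_j\le0$, so (B1) forces $a_j>0$ on $S$. The only negative signed error is then $-a_k$, and (B2) would force $a_j=a_k$ for some $j$. Hence there is no blocking set. The case $a_k<0$ is symmetric. If $a_k=0$, then (B2) always holds and $\chi_j=\operatorname{sgn}a_j$, which gives the stated condition. ∎

The next result constructs a protocol directly. It shows that the effect need not rely on exact knowledge of the errors.

**Proposition 1.** *Let $0<\underline a\le\bar a$ and $g>0$. Suppose that the target is always observed with errors in $[\underline a,\bar a]$. Suppose that each rival is either low, with errors always at most $\underline a-g$, or high, with errors always at least $\bar a+g$. Within these limits and $[-1,1]$, the errors may be unknown and may vary in time. For every $\omega$ and $M$, a periodic protocol with one subsidy and one tax selects $k$ in every game in $\mathcal G_M$ from every state with $x_k>0$.*

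**Proof.** By (1), $\phi_{kj}=\sigma(p-\beta_js)-\sigma(p'-\alpha_js)$ with $|p|,|p'|\le3\theta$. Fix $s_1>6\theta/g$. At $s=s_1$, the flux is at least $-1$ against a low rival. Against a high rival it is at least
$$A=\sigma(-3\theta-\bar as_1)-\sigma\big(3\theta-(\bar a+g)s_1\big)>0.$$

At $s=-r<0$, the flux equals $\sigma(-p'-\alpha_jr)-\sigma(-p-\beta_jr)$. Put $\ell=\sigma(3\theta-\underline ar)$. The flux is at least $-\ell$ against a high rival. Against a low rival it is at least
$$B=\sigma\big(-3\theta-(\underline a-g)r\big)-\ell.$$

Since $B/\ell\to\infty$ as $r\to\infty$, we can choose $r$ and $w$ with $\ell/A<w<B$. Mix $s_1$ and $-r$ in the ratio $w:1$. Both $wA-\ell$ and $B-w$ are positive, so Lemma 2 applies. ∎

In this protocol the subsidy suppresses the high rivals. The tax suppresses the low rivals, while giving the high ones a much smaller benefit.

### C. Controllability of the population state

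We next consider interior states. Here the protocol may depend on the game and on the initial state, but it still treats all agents alike.

The *scale* of a pair $\{i,j\}$ is $\min(|\alpha_{ij}|,|\alpha_{ji}|)$. A set of pairs is *separated* if their scales are positive and distinct, and $|\alpha_{ij}|\ne|\alpha_{ji}|$ for each pair. For almost every error matrix, the set of all pairs is separated.

**Lemma 4.** *Let $E$ be a separated set of pairs, each with a fixed orientation. For every $\omega$ and $M$, there are a finite set $Q\subset\mathbb R$ and $\rho>0$ such that*
$$[-\rho,\rho]^E\subset\operatorname{conv}\{(\phi_e(s))_{e\in E}:s\in Q\}$$
*for every payoff vector $\Pi\in[-M,M]^m$.*

**Proof.** Fix $\Pi$ and $w\in\mathbb R^E$ with $\|w\|_1=1$. We claim that $F=\sum_ew_e\phi_e$ takes a positive value.

By (3), formula (11) applies, and no slope is zero. The limits of $F$ at $\pm\infty$ are therefore opposite, which proves the claim unless both vanish. If they vanish, separation gives a unique term whose slope $\gamma$ has least modulus among the terms with nonzero coefficient. The two limits of $e^{|\gamma|r}F(\pm r)$ are then $w_\gamma e^{-d_\gamma}$ and $-w_\gamma e^{d_\gamma}$, in some order. One of them is positive.

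The set of pairs $(\Pi,w)$ is compact. By continuity, there are a finite $Q$ and $\rho>0$ such that

$$\max_{s\in Q}\sum_ew_e\phi_e(s)\ge\rho\|w\|_1\tag{12}$$

for all $\Pi$ and $w$. This inequality between support functions is the stated inclusion. ∎

**Theorem 2.** *For every $\omega>0$ and every game with Lipschitz payoffs, the following statements hold.*

1. *Suppose that, for at least one strategy $k$, the pairs $\{k,j\}$, $j\ne k$, form a separated set. Then every interior state can be steered exactly to every other interior state in finite time by a piecewise constant protocol.*
2. *Suppose that the set of all pairs is separated, and let $y$ be a $C^1$ path of interior states on $[0,1]$. There is $T>0$ such that, for every $\eta>0$, some piecewise constant protocol gives $\|x(t)-y(t/T)\|\le\eta$ on $[0,T]$ when $x(0)=y(0)$.*

*In both cases the transfers belong to a finite set that depends only on the errors, $\omega$ and a payoff bound $M$.*

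**Proof.** *Statement 1.* Take $Q$ and $\rho$ from Lemma 4. Let $U$ be the convex set of interior states with $1-x_k<\rho/6$. We show that $U$ can be reached from anywhere, that anywhere can be reached from $U$, and that the states of $U$ are mutually reachable.

Lemma 4 at the payoffs of the worst game gives a mixture on $Q$ with $\langle\mu,h_j^\theta\rangle=\rho$ for all rivals. By Lemma 2, every interior state can be steered into $U$.

The time-reversed system has fluxes $-\phi_{ij}$. By monotonicity, $-\phi_{kj}$ is bounded below by its value at $\Pi_k=M$, $\Pi_j=-M$. Lemma 4 at these payoffs and Lemma 2 steer any interior state into $U$ backward in time. Hence every interior state is reachable from some state of $U$.

On $U$, use the coordinates $\xi_j=\ln(x_j/x_k)$, and let $F_s$ be the vector field for $s\in Q$. By (7) and (12),
$$\max_{s\in Q}w\cdot F_s(\xi)\ge\tfrac\rho2\|w\|_1\qquad\text{for all } w.$$
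Thus zero is interior to the convex hull of the vectors $F_s(\xi)$. This is Petrov's condition for local controllability [18], and we recall the argument.

Fix $\xi$ in $U$. Choose $p_s>0$ with $\sum_sp_sF_s(\xi)=0$, and a linear map $R$ with $\sum_s(R\zeta)_sF_s(\xi)=\zeta$. For a small fixed $\delta>0$, the times $\varepsilon p_s+(R\zeta)_s$ are positive whenever $\|\zeta\|\le\delta\varepsilon$. Following the Lipschitz fields $F_s$ successively for these times leads to $\xi+\zeta+e(\zeta)$, where $e$ is continuous and $e=O(\varepsilon^2)$. For small $\varepsilon$, apply Brouwer's theorem to $\zeta\mapsto\zeta'-e(\zeta)$. It shows that every $\xi+\zeta'$ with $\|\zeta'\|\le\delta\varepsilon/2$ is reached.

The same argument applies to the fields $-F_s$. Hence the classes of mutually reachable states in $U$ are open. Since $U$ is connected, there is only one class.

*Statement 2.* Take $Q$ and $\rho$ from Lemma 4 for the set of all pairs. Put $\tilde y(t)=y(t/T)$ and $g_i=\dot{\tilde y}_i/\tilde y_i$. Choose $T$ so large that $|g_i-g_j|\le\rho$ throughout. Since $\sum_j\tilde y_jg_j=0$,
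$$\dot{\tilde y}_i=\tilde y_i\sum_j\tilde y_j(g_i-g_j).$$
Let $f(x,s)$ denote the vector field (2). By Lemma 4, $\dot{\tilde y}(t)$ is a convex combination of the vectors $f(\tilde y(t),s)$, $s\in Q$.

We finish with the usual relaxation argument [19]. Divide $[0,T]$ into short intervals. On each interval, allot time to the values in $Q$ according to the convex weights at its left endpoint. As the mesh tends to zero, uniform continuity gives
$$\sup_{t\le T}\Big\|\tilde y(t)-\tilde y(0)-\int_0^tf(\tilde y(u),s(u))\,du\Big\|\to0.$$
Gronwall's inequality now yields $x\to\tilde y$ uniformly. ∎

**Remark 2.** Positive source-dependent errors give controllability in every game if and only if they are distinct. For sufficiency, take as $k$ the strategy with the largest error. For necessity, note that $x_i/x_j$ is conserved when $a_i=a_j$ and $\Pi_i\equiv\Pi_j$.

### D. Amplitude and cost of the transfers under weak selection

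We now quantify the effort that selection requires. The *amplitude* of a protocol is $\sup_t|v(t)|$. As in [1], we use a quadratic cost, $J(t)=\frac12\int_0^tv(u)^2\,du$, and we omit the factor that depends on the population size. The *asymptotic cost* of a selecting protocol is
$$\liminf_{t\to\infty}\frac{J(t)}{\ln[1/(1-x_k(t))]}.$$
It corresponds to the coefficient of $\ln(1/\delta)$ in the cost of reaching the level $1-\delta$ in [1].

Let $V_k(\omega)$ and $\mathcal J_k(\omega)$ be the infima of the amplitude and of the asymptotic cost. Both are taken over all protocols and interior initial states for which $k$ is selected in the worst game. Zero mean is not required here.

**Theorem 3.** *Fix $M$ and errors with $\theta_k^*>0$. Let $\nu$ be the least degree of an odd polynomial satisfying (9). As $\omega\to0$, the following statements hold.*

1. *The least amplitude satisfies $V_k\asymp\omega^{-1+1/\nu}$.*
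2. *The least asymptotic cost satisfies $\mathcal J_k\asymp\omega^{-1}$ if $\nu=1$, and $\mathcal J_k\asymp\omega^{-2}$ if $\nu\ge3$.*
3. *Suppose that the errors are source-dependent and positive, and that $a_k$ has nearest rival errors $a_-<a_k<a_+$. Then*
$$V_k=(1+o(1))\left[\frac{96(2-a_k)M}{(a_k-a_-)(a_+-a_k)(a_-+a_k+a_+)}\right]^{1/3}\omega^{-2/3}.\tag{13}$$

*Each upper bound is achieved by a periodic protocol that selects $k$ in every game in $\mathcal G_M$.*

**Proof.** The positive constants $K_0,K_1,K_2$ below depend only on the errors.

*Upper bounds in Statements 1 and 2.* By (9), $\max_{q\le\nu}|N_q(\lambda)|$ is bounded away from zero uniformly in $\lambda$, where $q$ runs over odd integers. Use (10), the oddness of $H_\lambda^0$, and the equivalence of norms on polynomials of degree at most $\nu$. Since the Taylor remainder is $O(\varepsilon^{\nu+2})$, there is $\varepsilon_0>0$ such that
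$$\max_{|s|\le\varepsilon}H_\lambda^0(s)\ge2K_1\varepsilon^\nu\qquad\text{for all }\lambda\text{ and }0<\varepsilon\le\varepsilon_0.$$

Apply Lemma 1 to $h_j^0-K_1\varepsilon^\nu$ on $[-\varepsilon,\varepsilon]$, and then use (5). If $K_1\varepsilon^\nu\ge3\theta$, we obtain a mixture with
$$\langle\mu,h_j^\theta\rangle\ge\rho:=K_1\varepsilon^\nu/2\qquad\text{for all rivals}.$$
Lemma 2 gives
$$V_k\le\frac\varepsilon\omega,\qquad \mathcal J_k\le\frac{\varepsilon^2}{\omega^2\rho}.$$
The choice $\varepsilon=(3\theta/K_1)^{1/\nu}$ proves the amplitude bound, and also the cost bound for $\nu=1$. The choice $\varepsilon=\varepsilon_0$ proves the cost bound for $\nu\ge3$.

*Lower bounds in Statements 1 and 2.* Apply Lemma 1 to $f_j(P)=P(\alpha_j)-P(\beta_j)$ on the linear space of odd polynomials of degree below $\nu$. The minimality of $\nu$ excludes (a). Hence some $\lambda$ has $N_q(\lambda)=0$ for all odd $q<\nu$. Since $\tau'$ is bounded away from zero on compact sets,

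$$H_\lambda^\theta(s)\le K_2|s|^\nu-K_0\theta\qquad(|s|\le1,\ \theta\le1).\tag{14}$$

For small $\theta$, Lemma 3 gives $\omega V_k\ge(K_0\theta/K_2)^{1/\nu}$.

Put $\Lambda=\max\{2,K_2\}$ if $\nu\ge3$, and $\Lambda=\max\{2,K_2^2/(2K_0\theta)\}$ if $\nu=1$. For small $\theta$, inequality (14) and the bound $H_\lambda^\theta\le1$ imply
$$H_\lambda^\theta(s)\le\Lambda s^2-K_0\theta/2\qquad\text{for all real } s.$$
Along a selecting trajectory, eventually $3(1-x_k)\le K_0\theta/2$. Then (8) gives $\dot Y\ge-\Lambda\omega^2v^2$, and so
$$\ln\frac1{1-x_k(t)}\le2\Lambda\omega^2J(t)+O(1)\qquad(t\to\infty).$$
Thus $\mathcal J_k\ge1/(2\Lambda\omega^2)$, which has the stated order in both cases.

*Statement 3.* Let $G$ be the denominator in (13), and put $K^*=96(2-a_k)/G$. Fix $K>0$ and set $\varepsilon=(K\theta)^{1/3}$. Since $\tau(z)=z/4-z^3/48+O(z^5)$, uniformly for $|s|\le\varepsilon$ we have

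$$h_j^\theta(s)=\frac{a_j-a_k}{4}(s+\theta)-\frac{a_j^3-a_k^3}{48}s^3-\frac{GK^*}{192}\theta+o(\theta).\tag{15}$$

The secant of $a\mapsto a^3$ through $a_-$ and $a_+$ is $a_k^3+G+\ell(a-a_k)$, where $\ell$ is its slope.

Suppose that $K<K^*$. Choose $\lambda$ on two rivals with errors $a_\pm$ so that $N_1(\lambda)=G\varepsilon^2/16$. Then $N_3(\lambda)=G+O(\varepsilon^2)$, and (15) gives
$$H_\lambda^\theta(s)=\frac G{192}\big(3\varepsilon^2s-4s^3-K^*\theta\big)+o(\theta).$$
The scaled Chebyshev polynomial $3\varepsilon^2s-4s^3$ is at most $\varepsilon^3=K\theta$ on $[-\varepsilon,\varepsilon]$. Hence $H_\lambda^\theta<0$ there for small $\theta$, and Lemma 3 gives $\omega V_k\ge\varepsilon$.

Suppose that $K>K^*$. Take the mixture on $\{-\varepsilon,\varepsilon/2\}$ with mean $-\theta-\ell\varepsilon^3/48$. Its weights are $\frac13+O(\varepsilon^2)$ and $\frac23+O(\varepsilon^2)$, so its third moment is $-\varepsilon^3/4+o(\theta)$. By (15),
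$$\langle\mu,h_j^\theta\rangle=\frac{\varepsilon^3}{192}\big[a_j^3-a_k^3-\ell(a_j-a_k)\big]-\frac{GK^*}{192}\theta+o(\theta).$$
No rival error lies in $(a_-,a_+)$, and $a^3$ is convex for $a>0$. The bracket is therefore at least $G$. All these means are positive for small $\theta$, and Lemma 2 gives $\omega V_k\le\varepsilon$. Letting $K\to K^*$ proves (13). ∎

In the setting of Statement 3, the least amplitude $V$ is thus approached by a simple rule. The institution levies the tax $V$ for about one third of each period and pays the subsidy $V/2$ for the rest.

**Remark 3.** The case $\nu=1$ occurs exactly when the differences $\alpha_j-\beta_j$ are all positive or all negative. When $\nu\ge3$, selection in the worst game cannot be seen in the first-order approximation $\tau(z)\approx z/4$ used in [1]. In that approximation, a weight vector with $N_1(\lambda)=0$ gives $H_\lambda^\theta\le-\theta/2$ for every $s$.

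## IV. Numerical results

We illustrate the theory with the voluntary PDG [20]. All values below are evaluations of the formulas in Section III.

Take $b=2$ and $c=1$, and add loners $L$. Both players receive $1/2$ whenever one of them is a loner, so $M=2$. Let $\omega=0.01$, and let the target be $C$.

### A. Selection of cooperation by an alternating transfer

Take the source-dependent errors $(a_L,a_C,a_D)=(\frac14,\frac12,\frac34)$. At full cooperation, Remark 1 shows that $\phi_{CD}$ has the sign of $v-4$, while $\phi_{CL}$ has the sign of $\frac52-v$. Every constant transfer therefore lets at least one rival invade.

Now alternate between the following two transfers.

| Transfer $v$ | Share of time | $h_L^0$ | $h_D^0$ |
|---|---|---|---|
| $400\ln\frac32\approx162$ | $4/9$ | $-6/65$ | $36/455$ |
| $-400\ln6\approx-717$ | $5/9$ | $30/259$ | $-180/8029$ |

The means of $h_L^0$ and $h_D^0$ exceed $0.0233$ and $0.0227$. By (5), passing to $\theta=0.02$ lowers them by at most $0.01625$ and $0.01375$. Lemma 2 applies with $\rho=0.007$, so cooperation takes over from every state in which it is present.

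For these errors, (13) gives $V_C\sim3072^{1/3}\omega^{-2/3}\approx14.5\,\omega^{-2/3}$ as $\omega\to0$.

### B. The three regimes of the threshold

Now take $a_C=0$ and $a_D=\frac12$.

- If $a_L=\frac14$, then $\theta_C^*=\infty$ by Corollary 1.
- If $a_L=-\frac14$, then $\{D,L\}$ is blocking, but $P(z)=z^3-z/8$ satisfies (9). Hence $0<\theta_C^*\le\ln25$.
- If $a_L=-\frac12$, no odd polynomial is positive at both $\pm\frac12$. Hence $\theta_C^*=0$.

All three regimes of Theorem 1 therefore occur with three strategies.

## V. Conclusion and Discussion

We have shown that proportional payoff-observation errors can remove the need to monitor agents. For almost every error matrix, a periodic zero-mean transfer selects any prescribed strategy that is initially present, given only the errors, the selection strength and a payoff bound. Blocking sets describe all exceptions. With knowledge of the game and the initial state, uniform transfers generically reach every interior state. Under weak selection, one polynomial degree determines the orders of the least amplitude and the least asymptotic cost in the worst game.

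These transfers can be large compared with the payoffs, as Section IV shows, and convergence can be slow. For two strategies with $0<\beta<\alpha$, the flux in the worst game is positive only when $s>(4-\alpha-\beta)\theta/(\alpha-\beta)$, and it never exceeds $e^{-\beta s}$. The best possible rate is then exponentially small in $\theta$. The results also depend on the feature of [1] that observers misread the total payoff. If agents subtracted the transfer before making their error, it would have no effect.

Several questions remain open. The condition in Theorem 2 is only sufficient, and an exact criterion for controllability under general error matrices is not known. It would also be useful to find the exact constant in the least asymptotic cost, and to determine how much a small amount of monitoring reduces it.

## Appendix A

In this appendix we show that selection also holds for finite populations on networks, when the periodic protocol is replaced by a lottery.

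Place $n\ge2$ agents on a connected undirected graph. Their payoffs may depend arbitrarily on the configuration, subject to the bound $M$. Let $\omega M<\theta_k^*$, and take a mixture $\mu$ with $\langle\mu,h_j^\theta\rangle\ge\rho>0$ for all rivals. By the proof of Theorem 1, it can be chosen with mean zero.

At each step the institution draws $s$ independently from $\mu$ and pays $s/\omega$ to everybody. An ordered pair of neighbors is chosen uniformly, and the first agent imitates the second according to (1).

**Proposition 2.** *If $n_0$ agents use $k$ initially, then $k$ takes over with probability at least $1-(1+\rho)^{-n_0}$, whatever the graph and the population size.*

**Proof.** Consider an edge joining a target agent to a rival. Let $p_+$ and $p_-$ be the imitation probabilities toward and away from the target, averaged over $\mu$. By (3) and (4), $p_+-p_-\ge\rho$. Since $p_-\le1$, this gives $p_+\ge(1+\rho)p_-$.

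Let $X_t$ be the number of target agents. Summing over edges shows that its transition probabilities satisfy $T^+\ge(1+\rho)T^-$ in every configuration. The conditional expected change of $(1+\rho)^{-X_t}$ is therefore
$$\rho(1+\rho)^{-X_t}\Big(T^--\frac{T^+}{1+\rho}\Big)\le0.$$

The chain is finite and $T^+>0$ whenever $0<X_t<n$, so $X_t$ reaches $0$ or $n$ almost surely. Optional stopping bounds the probability of reaching $0$ by $(1+\rho)^{-n_0}$. ∎

## References

[1] S. Wang, C. Yin, X. Chen, and M. Cao, "Efficiency of cooperation incentives in evolutionary population games under payoff-observation errors," arXiv:2608.30982, 2026.

[2] S. Wang, X. Chen, and A. Szolnoki, "Exploring optimal institutional incentives for public cooperation," *Commun. Nonlinear Sci. Numer. Simul.*, vol. 79, 104914, 2019.

[3] S. Wang, M. Cao, and X. Chen, "Optimally combined incentive for cooperation among interacting agents in population games," *IEEE Trans. Automat. Contr.*, vol. 70, no. 7, pp. 4562–4577, 2025.

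[4] M. H. Duong and T. A. Han, "Cost efficiency of institutional incentives for promoting cooperation in finite populations," *Proc. R. Soc. A*, vol. 477, 20210568, 2021.

[5] V. A. Nguyen *et al.*, "Social welfare optimisation under institutional reward and punishment," arXiv:2605.31330, 2026.

[6] J. R. Riehl, P. Ramazi, and M. Cao, "Incentive-based control of asynchronous best-response dynamics on binary decision networks," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 2, pp. 727–736, 2018.

[7] L. Zino, M. Ye, A. Rizzo, and G. C. Calafiore, "On adaptive-gain control of replicator dynamics in population games," arXiv:2306.14469, 2023.

[8] G. Vaccario, L. Verginer, and F. Schweitzer, "The role of administrative costs in policies to improve cooperation," arXiv:2611.12343, 2026.

[9] V. Raju and P. S. Krishnaprasad, "Lie algebra structure of fitness and replicator control," arXiv:2005.09792, 2020.

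[10] H. Zhang, S. Du, and R. Dong, "A controllability perspective on steering follow-the-regularized-leader learners in games," arXiv:2603.27081, 2026.

[11] N. Masuda, "Participation costs dismiss the advantage of heterogeneous networks in evolution of cooperation," *Proc. R. Soc. B*, vol. 274, pp. 1815–1821, 2007.

[12] P. Mertikopoulos and Y. Viossat, "Survival of dominated strategies under imitation dynamics," arXiv:2209.08416, 2022.

[13] R. A. Armstrong and R. McGehee, "Competitive exclusion," *Am. Nat.*, vol. 115, no. 2, pp. 151–170, 1980.

[14] T. Guilmeau and A. Rapaport, "Multiplicity of neutrally stable periodic orbits with coexistence in the chemostat subject to periodic removal rate," *SIAM J. Appl. Math.*, vol. 84, no. 1, pp. 39–59, 2024.

[15] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Automat. Contr.*, vol. 54, no. 3, pp. 528–536, 2009.

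[16] G. Szabó and C. Tőke, "Evolutionary prisoner's dilemma game on a square lattice," *Phys. Rev. E*, vol. 58, no. 1, pp. 69–73, 1998.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] N. N. Petrov, "Controllability of autonomous systems," *Differ. Uravn.*, vol. 4, pp. 606–617, 1968.

[19] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[20] G. Szabó and C. Hauert, "Evolutionary prisoner's dilemma games with voluntary participation," *Phys. Rev. E*, vol. 66, 062903, 2002.
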